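# Deep Kronecker Network with Few Samples: Alternating Minimization below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kronecker Network represents the coefficient of an image with $D$ voxels by $R$ Kronecker products of $L\asymp\log D$ small filters. Its existing convergence theorem covers rank one and a linear response, and relies on a spectral initialization. We show that this initialization can fail under the hypotheses of that theorem, and replace it by a convex fit over a Kronecker grid. Alternating minimization then converges geometrically to an estimate with the optimal parametric error, for general rank, generalized linear responses and correlated designs. For bounded filters and well-conditioned components, the procedure takes polynomial time and needs only $D^{\varepsilon}$ samples, for any fixed $\varepsilon>0$. Established polynomial-time guarantees for tensor regression need about $D^{1/2}$. A polylogarithmic sample suffices in time $D^{O(\log\log D)}$. A statistical query lower bound matches this trade-off between samples and computation up to polynomial factors in $D$.

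## 1. Introduction

An imaging study typically records far more voxels than subjects. A theory of regression on such images should say how many subjects are needed by an estimator that can actually be computed.

Feng & Yang (2024) introduced Deep Kronecker Network (DKN) for this setting. After a reshaping of the images, it is the canonical polyadic (CP) tensor regression of Zhou et al. (2013), with many modes of very small dimension. Their main result, Theorem 3, concerns a rank-one linear model under a restricted isometry property. It states that spectrally initialized alternating minimization converges geometrically, up to an error of order $(n^{-1}\log n)^{1/2}$. Higher ranks and discrete outcomes are not analyzed.

Local convergence for tensor regression is by now well studied. Xu & Han (2025) treat Riemannian methods for CP least squares of general rank, and Qin et al. (2024, 2025) obtain local guarantees that depend polynomially on the tensor order. The expensive part is the initialization. The complete guarantees of Han et al. (2022) and Luo & Zhang (2024), which apply to DKN after its layers are merged into a few modes, need $n$ of order $D^{1/2}$. Luo & Zhang also give evidence that this is unavoidable at fixed order. Tensor nuclear norm regularization needs fewer samples (Raskutti et al., 2019), but is intractable in general. Feng & Yang (2024) and Qin et al. (2024) state spectral guarantees from restricted isometry alone, which would bypass the $D^{1/2}$ barrier. We show in §3 that restricted isometry does not justify either initialization.

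Our aim is therefore a guarantee that i) includes the initialization, ii) covers general rank and generalized linear models at the optimal rate, and iii) holds far below $D^{1/2}$ samples. Theorems 1 and 2 achieve all three. The reason is that depth makes a search affordable. A fixed number of directions in each layer gives only polynomially many product tensors, and their convex hull approximates the nuclear norm ball within a factor $D^{\varepsilon}$. Theorem 3 shows that statistical query algorithms cannot do substantially better.

Several ingredients are borrowed. Sphere coverings were used to approximate tensor norms by He et al. (2023), and for constrained nuclear norm minimization by Chen et al. (2026). Trading samples for time through a convex relaxation follows Chandrasekaran & Jordan (2013). We use the Frank–Wolfe method as analyzed by Jaggi (2013), and Jennrich's decomposition on three groups of modes (Leurgans et al., 1993; Bhaskara et al., 2014). Our local argument follows the approach of Uschmajew (2012) and Beck & Tetruashvili (2013). The contribution here is the complete guarantee at growing depth and the matching lower bound.

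## 2. Deep Kronecker Network

Suppose that the filters in layer $l\in[L]$ have $m_l\ge2$ entries, where $L\ge2$, and put
$$D=\prod_{l=1}^Lm_l,\qquad M=\sum_{l=1}^L(m_l-1).$$
The deepest networks have $m_l=4$ for planar images and $m_l=8$ for volumes. A permutation of the voxels turns Kronecker products into outer products (Feng & Yang, 2024, §4). We therefore regard the images $\mathcal X_i$ as elements of $\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_L}$, and write the coefficient as
$$\mathcal C=\sum_{r=1}^R\mathcal C_r,\qquad \mathcal C_r=\lambda_r\,u_1^r\otimes\cdots\otimes u_L^r,\qquad \|u_l^r\|=1,\quad\lambda_r>0.\tag{1}$$
Let $\lambda_{\min}=\min_r\lambda_r$, and let $\Lambda$ be a known upper bound on $\sum_r\lambda_r$. The loss is
$$\ell(\Theta)=\frac1n\sum_{i=1}^n\{\psi(\langle\mathcal X_i,\Theta\rangle)-y_i\langle\mathcal X_i,\Theta\rangle\},\tag{2}$$
with $\psi$ convex and twice continuously differentiable. The linear model has $\psi(v)=v^2/2$, and the logistic model has $\psi(v)=\log(1+e^v)$.

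One iteration of alternating minimization visits $l=1,\dots,L$ in turn. At layer $l$ it minimizes (2) jointly over the $R$ filters of that layer, which is a convex problem with $Rm_l$ parameters.

A *unit product* is an outer product of $L$ unit vectors. The nuclear norm $\|\cdot\|_*$ has the convex hull of the unit products as its unit ball, and $\|\cdot\|_{\rm op}$ is its dual. Feng & Yang measure error by $\operatorname{dist}(\widehat{\mathcal C},\mathcal C)$, the sine of the angle between the tensors. This is at most $\|\widehat{\mathcal C}-\mathcal C\|_F/\|\mathcal C\|_F$. Their restricted isometry property is
$$\Big|\frac1n\sum_{i=1}^n\langle\mathcal X_i,\Delta\rangle^2-\|\Delta\|_F^2\Big|\le\delta\|\Delta\|_F^2\quad\text{for all $\Delta$ of CP rank at most two.}\tag{3}$$

## 3. Spectral initialization and the Kronecker grid

The spectral initialization takes the leading singular vectors of unfoldings of $\sum_iy_i\mathcal X_i$. These vectors need not be products, so (3) does not control them.

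**Proposition 1.** *There is an absolute constant $c$ with the following property. Let all $m_l=m\ge3$, let $L$ be a multiple of three, and suppose $\delta=c(m-1)^{-L/12}<1$. For every unit product $\mathcal C$ there are noiseless linear models, with $n$ arbitrarily large, that satisfy (3) and in which every iterate of spectrally initialized alternating minimization is orthogonal to $\mathcal C$. Singular subproblems, if any, are given their minimum-norm solutions.*

Thus Theorem 3 of Feng & Yang (2024) does not hold as stated. The failure lies in their initialization bound, Theorem S4, whose proof applies (3) to rank-one unfoldings of unrestricted CP rank. The same example defeats the tensor-train spectral initialization; see Remark S1. It does not contradict the local convergence results of either paper.

We use the following construction instead.

**Definition 1** (Kronecker grid). For each $l$, let $W_l=-W_l$ be a finite set of unit vectors in $\mathbb R^{m_l}$ whose convex hull contains the centered ball of radius $\varrho_l>0$. The set $\mathcal W=\{w_1\otimes\cdots\otimes w_L:w_l\in W_l\}$ is a Kronecker grid of *size* $N=\prod_l(|W_l|/2)$ and *distortion* $K=\prod_l\varrho_l^{-1}$.

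Throughout, $m$ is an upper bound on the $m_l$, and $c_m$ denotes a constant depending only on $m$.

**Lemma 1.**

1. *Every grid satisfies $\{\|\Theta\|_*\le1\}\subset K\operatorname{conv}\mathcal W\subset\{\|\Theta\|_*\le K\}$.*
2. *The inner products of a tensor with all elements of $\mathcal W$ can be computed in $O(mLN)$ operations.*
3. *For $1<K\le e^L$ there is an explicit grid of distortion $K$ with $N\le D^{c_m}(L/\log K)^{M/2}$.*

**Algorithm 1.** The inputs are the data, the network structure, $\Lambda$, a grid, and integers $s,k\ge1$.

1. *Grid fit.* Set $\Theta_0=0$. For $j=0,\dots,s-1$, choose $\mathcal V_j\in\mathcal W$ minimizing $\langle\nabla\ell(\Theta_j),\mathcal V_j\rangle$, and set $\Theta_{j+1}=(j\Theta_j+2K\Lambda\mathcal V_j)/(j+2)$. Let $\mathcal Z=\Theta_s$.
2. *Splitting.* Convert $\mathcal Z$ into $R$ product tensors by the procedure of §S2, with $k$ repetitions. Their sum is $\widehat{\mathcal C}^{(0)}$.
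3. *Refinement.* Run alternating minimization from these filters. Let $\widehat{\mathcal C}^{(t)}$ be the estimate after $t$ iterations.

## 4. Theoretical Analysis

Our first condition is restricted strong convexity with a tolerance term, in the sense of Negahban et al. (2012).

**Condition 1** (Curvature). There are $0<\alpha\le\beta$ and $\delta\ge0$ such that, for every $\Delta$,
$$\alpha\|\Delta\|_F^2-\delta\|\Delta\|_*^2\le\nabla^2\ell(\Theta)[\Delta,\Delta]\le\beta\|\Delta\|_F^2+\delta\|\Delta\|_*^2 .$$
The upper bound is required for all $\Theta$. The lower bound is required when $\|\Theta-\mathcal C\|_F\le\Lambda$ and $\|\Theta-\mathcal C\|_*\le2K\Lambda$.

In the linear model, (3) implies Condition 1 with $\alpha=\beta=1$ and the same $\delta$, whatever the rank of $\mathcal C$; see Lemma S1.

**Condition 2** (Identifiability). If $R=1$, nothing is assumed and $\gamma=1$. If $R\ge2$, there is a known partition of $[L]$ into nonempty groups $I_1,I_2,I_3$ with the following property. For each $j$, the matrix $V_j$ with columns $v_j^r=\bigotimes_{l\in I_j}u_l^r$, $r\in[R]$, has $R$th singular value at least $\gamma>0$.

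Product vectors span the space, so Condition 2 holds with some $\gamma>0$ for almost all filters when $R\le\min_j\prod_{l\in I_j}m_l$. The rank may exceed the filter size, and different components may share filters in many layers.

Let $\mathbb T$ be the span of the tensors obtained from some $\mathcal C_r$ by changing one factor. Its dimension is at most $R(M+1)$. Define two noise levels and a condition number by
$$\zeta=\|\nabla\ell(\mathcal C)\|_{\rm op},\qquad\tau=\|P_{\mathbb T}\nabla\ell(\mathcal C)\|_F,\qquad\chi=\frac{2R\beta\Lambda}{\alpha\gamma\lambda_{\min}},$$
where $P_{\mathbb T}$ is the orthogonal projection onto $\mathbb T$.

**Theorem 1.** *There is an absolute constant $c_0\ge1$ with the following property. Assume Conditions 1 and 2, and*
$$L\,(K^2\delta+K\zeta/\Lambda)\le\alpha\chi^{-c_0},\qquad s\ge\chi^{c_0}LK^2.\tag{4}$$
*Then, with probability at least $1-e^{-k/8}$ over the splitting step, and surely if $R=1$, the iterates of Algorithm 1 converge and satisfy*
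$$\|\widehat{\mathcal C}^{(t)}-\mathcal C\|_F\le\lambda_{\min}\Big(1-\frac{\chi^{-c_0}}{L}\Big)^t+\frac{8\tau}{\alpha}\qquad(t\ge0).\tag{5}$$

No stochastic model for the data is assumed in Theorem 1. In the setting of Feng & Yang it takes the following form.

**Corollary 1.** *There is an absolute $c>0$ with the following property. Let $R=1$ and $y_i=\langle\mathcal X_i,\mathcal C\rangle+\epsilon_i$. Assume (3) with $\delta\le c/(LK^2)$, and $n^{-1/2}\|\epsilon\|\le c\|\mathcal C\|_F/(LK)$. Take $\Lambda=2n^{-1/2}\|y\|$ and $s\ge LK^2/c$. Then*
$$\|\widehat{\mathcal C}^{(t)}-\mathcal C\|_F\le(1-c/L)^t\|\mathcal C\|_F+8\tau .$$
*For a fixed design and independent centered errors of sub-Gaussian norm at most $\sigma$, we have $\tau\le c^{-1}\sigma\{(M+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$.*

*Remark 1.* With $K=2$, the requirement is $\delta=O(L^{-1})$. Condition S1 of Feng & Yang, combined with their initialization bound, asks for $\delta=O(L^{-2})$. The statistical error now has explicit dependence on the network size and no factor $\log n$.

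We next give the sample size and the cost for random designs.

**Condition 3** (Sampling). The pairs $(\mathcal X_i,y_i)$ are independent and identically distributed, and $E\mathcal X_i=0$. For some $b\ge1$ and every $\Delta$ with $\|\Delta\|_F=1$, the variable $\langle\mathcal X_i,\Delta\rangle$ has variance at least $1/b$ and sub-Gaussian norm at most $b$. Moreover, $0<\psi''\le b$. The residual $\epsilon_i=y_i-\psi'(\langle\mathcal X_i,\mathcal C\rangle)$ has conditional mean zero given $\mathcal X_i$, and sub-Gaussian norm at most $\sigma$.

This covers linear and logistic regression with correlated voxels. It excludes Poisson regression.

**Theorem 2.** *Assume Conditions 2 and 3. There is a constant $c$, depending only on $b$, $\psi$ and an upper bound for $\Lambda$, and only on $b$ in the linear model, such that the following holds. Put*
$$\chi_0=\frac{2R\Lambda}{\gamma\lambda_{\min}},\qquad n_0=c\,\chi_0^{2c_0}\Big(1+\frac{\sigma^2}{\Lambda^2}\Big)L^2M\log(eL).$$
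*If $n\ge K^2n_0$ and $s=k=n$, then with probability at least $1-7/D$,*
$$\|\widehat{\mathcal C}^{(t)}-\mathcal C\|_F\le\lambda_{\min}\Big(1-\frac1{c\chi_0^{c_0}L}\Big)^t+c\,\sigma\Big(\frac{RM}{n}\Big)^{1/2}\qquad(t\ge0).\tag{6}$$
*In particular, if $n\ge n_0^2$, one may take the grid of Lemma 1 with $K=\min(n,e^L)^{1/4}$. The number of operations in the initialization is then at most*
$$n^2D^{c_m}\max(1,L/\log n)^{M/2}.\tag{7}$$

*Remark 2.* Let $m$, $\chi_0$, $\sigma/\Lambda$ and $c$ be bounded, so that $n_0=O(\log^3D\,\log\log D)$. For any fixed $\varepsilon\in(0,1)$ and large $D$, a sample of size $D^\varepsilon$ suffices, and (7) is $D^{O(\log(2/\varepsilon))}$. This remains true if $\chi_0$, and with it $R$, grows as a sufficiently small power of $D$. At the other extreme, $K=2$ needs only $4n_0$ samples and costs $D^{O(\log\log D)}$. Without noise, the iterates converge to $\mathcal C$ exactly.

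*Remark 3.* Classical polytopes (Coxeter, 1973) give explicit exponents for the two standard architectures.

| Filters | $W_l$ | $\varrho_l$ | Grid size $N$ | Sufficient $n$ |
|---|---|---|---|---|
| $2\times2$ | 120 vertices of the 600-cell | $(3+\sqrt5)/(4\sqrt2)$ | $60^L\le D^{2.96}$ | $D^{0.112}n_0$ |
| $2\times2\times2$ | 240 normalized roots of $E_8$ | $1/\sqrt2$ | $120^L\le D^{2.31}$ | $D^{1/3}n_0$ |

These are statements about growth with $D$. We have not optimized $c_0$ or the contraction factor, and make no claim about speed at a particular image size. The grid also grows exponentially with the filter size, so the gain is specific to deep networks.

*Remark 4.* The statistical rate in (6) is optimal. By Lemma S4, the model near $\mathcal C$ is a regular parametric family of dimension $R(M+1)$. In the linear model with standard Gaussian images and $N(0,\sigma^2)$ errors, its Fisher information is $\sigma^{-2}$ times the Frobenius inner product on $\mathbb T$. The local asymptotic minimax bound for the squared error is therefore $\sigma^2R(M+1)/n$.

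## 5. The computational cost of small samples

We now show that (7) has the right form, using the statistical query model of Kearns (1998). An algorithm adaptively submits functions $\phi(\mathcal X,y)\in[-1,1]$. For each it receives an arbitrary number within $n^{-1/2}$ of $E\phi$, which is the accuracy of an average of $n$ observations.

Let $y=\langle\mathcal X,\mathcal C\rangle+\epsilon$, where $\mathcal C$ is a unit product, and $\epsilon$ and the entries of $\mathcal X$ are independent standard normal variables. Let $q(n)$ be the least number of queries with which some randomized algorithm returns a nonzero $\widehat{\mathcal C}$ satisfying $\operatorname{dist}(\widehat{\mathcal C},\mathcal C)\le1/2$. Success is required with probability at least $1/2$, for every such $\mathcal C$ and all admissible answers.

**Theorem 3.** *For $48^4\le n\le e^L$,*
$$D^{-c_m}\Big(\frac L{\log n}\Big)^{M/2}\le q(n)+1\le D^{c_m}\Big(\frac L{\log n}\Big)^{M/2}.$$

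*Remark 5.* For bounded filters, polynomially many queries suffice if and only if $n\ge D^{\Omega(1)}$. For polylogarithmic $n$, the required number is $D^{\Theta(\log\log D)}$. Both regimes of Remark 2 are thus matched. The lower bound is for the query model and is not an unconditional bound on running time. Its proof uses the correlation method of Feldman et al. (2017); see Dudeja & Hsu (2021) for tensor principal component analysis at fixed order.

# Supplementary material

Section S1 fixes notation, §S2 describes the splitting step, and §S3 gives all proofs.

## S1. Notation

For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\times_j$ denotes multiplication or contraction along mode $j$.

In Lemmas S3–S6 and the proof of Theorem 1, we assume the hypotheses of Theorem 1 and normalize $\Lambda=\alpha=1$. This is done by replacing $\ell(\Theta)$ with $\ell(\Lambda\Theta)/(\alpha\Lambda^2)$ and $\mathcal C$ with $\mathcal C/\Lambda$. It preserves $\chi$, (4) and (5), and rescales the iterates. Each of $2,R,\beta,\gamma^{-1},\lambda_{\min}^{-1}$ is then at most $\chi$. Put
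$$\omega=\chi^{-c_0},\qquad\eta=(\omega/L)^{1/2},\qquad\rho=\chi^{-c_1}L^{-1/2},\qquad\mathcal G=\nabla\ell(\mathcal C).$$
By (4), each of $K^2\delta$, $K\zeta$ and $K^2/s$ is at most $\omega/L$.

We write $A\lesssim B$ if $A\le\chi^cB$ for an absolute constant $c$ that does not depend on $c_0$ or $c_1$. The absolute constant $c_1$ is chosen large first, and $c_0$ is then chosen large in terms of $c_1$.

Local coordinates are $x=(a,h_1,\dots,h_L)$, where $a\in\mathbb R^R$, $h_l=(h_l^r)_{r\in[R]}$ and $h_l^r\perp u_l^r$. Define
$$\Phi(x)=\sum_{r=1}^R(\lambda_r+a_r)\bigotimes_{l=1}^L(u_l^r+h_l^r),\qquad f=\ell\circ\Phi,\qquad J=\Phi'(0).$$
The range of $J$ is $\mathbb T$.

## S2. Computation

If $R=1$, set $\mathcal Z_1=\mathcal Z$ and go to step (d). Otherwise, view $\mathcal Z$ as a three-way array with modes $I_1,I_2,I_3$.

(a) For $j=1,2$, let $P_j$ contain the $R$ leading left singular vectors of the $j$th unfolding of $\mathcal Z$.

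(b) Draw independent standard Gaussian vectors $g,g'$. Put $S(g)=P_1^\top(\mathcal Z\times_3g)P_2$ and $H=S(g')S(g)^{-1}$. If $H$ exists and has $R$ distinct real eigenvalues, with spectral projectors $\Pi_r$, record the tuple $(\mathcal Z\times_1P_1\Pi_rP_1^\top)_{r\in[R]}$. Otherwise record the zero tuple.

(c) Perform (b) independently $k$ times. The distance between two tuples is the largest Frobenius distance between corresponding entries, minimized over permutations. For each recorded tuple, find the smallest closed ball around it that contains more than half of the recorded tuples. Keep a tuple $(\mathcal Z_r)$ with the smallest radius. This is the median device of Nemirovski & Yudin (1983).

(d) Let $\hat u_l^r$ be a leading left singular vector of the unfolding of $\mathcal Z_r$ along layer $l$, and put $\widehat{\mathcal U}_r=\bigotimes_l\hat u_l^r$. Return $\langle\mathcal Z_r,\widehat{\mathcal U}_r\rangle\widehat{\mathcal U}_r$ for $r\in[R]$.

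We count real arithmetic operations and evaluations of $\psi'$, and assign matrix decompositions their usual polynomial cost. The distances in (c) are bottleneck matching problems. Splitting thus costs $k^2D^{O(1)}$ operations, and the grid fit costs $O\{s(nD+mLN)\}$.

## S3. Proofs

### S3.1. Proof of lemmas

**Proof of Lemma 1.** Every unit vector of $\mathbb R^{m_l}$ lies in $\varrho_l^{-1}\operatorname{conv}W_l$. By multilinearity, every unit product lies in $K\operatorname{conv}\mathcal W$. The second inclusion holds because $\mathcal W$ consists of unit products.

For part 2, contract the layers one at a time with one vector from each pair $\pm w\in W_l$. Since $W_l$ spans, $|W_l|/2\ge m_l$. Every intermediate array therefore has at most $N$ entries.

For part 3, let $\theta=(L^{-1}\log K)^{1/2}\le1$. Normalizing a regular mesh on the faces of $[-1,1]^{m_l}$ gives a symmetric $\theta$-net of the sphere with at most $c_m\theta^{-(m_l-1)}$ points. Its support function on unit vectors is at least $1-\theta^2/2\ge e^{-\theta^2}=K^{-1/L}$, so we may take $\varrho_l=K^{-1/L}$. Multiply the cardinalities and use $2^L\le D$. $\square$

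**Lemma S1.** *In the linear model, (3) implies Condition 1 with $\alpha=\beta=1$, for all $\Theta$.*

*Proof.* Let $Q(\Delta,\Delta')=n^{-1}\sum_i\langle\mathcal X_i,\Delta\rangle\langle\mathcal X_i,\Delta'\rangle-\langle\Delta,\Delta'\rangle$. For unit products $\mathcal U,\mathcal V$, polarization gives
$$|Q(\mathcal U,\mathcal V)|\le\tfrac14\delta(\|\mathcal U+\mathcal V\|_F^2+\|\mathcal U-\mathcal V\|_F^2)=\delta .$$
By bilinearity, $|Q(\Delta,\Delta)|\le\delta\|\Delta\|_*^2$. $\square$

**Lemma S2.** *Assume Condition 3 and let $w^2=M\log(eL)$. There are constants $c$ and $0<\alpha\le\beta$, with the dependence stated in Theorem 2, such that the following holds for $n\ge c(K^2w^2+RM)$. With probability at least $1-6e^{-M}$, Condition 1 holds with $\delta=cw^2/n$, and*
$$\zeta\le c\sigma w/\sqrt n,\qquad\tau\le c\sigma(RM/n)^{1/2}.$$

*Proof.* The constant $c$ may change from line to line. Take a $1/(2L)$-net of each sphere. The products of net points form a set of cardinality at most $\prod_l(1+4L)^{m_l}\le e^{cw^2}$. By telescoping, the operator norm of any tensor is at most twice its largest absolute inner product with this set. Hence a centered random tensor whose unit marginals have bounded sub-Gaussian norm has expected operator norm at most $cw$.

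*Noise.* For $\|\Delta\|_F=1$, the variables $\epsilon_i\langle\mathcal X_i,\Delta\rangle$ are centered, with subexponential norm at most $c\sigma$. Apply Bernstein's inequality with a union bound over the product net, and again over a $1/2$-net of the unit sphere of $\mathbb T$. This gives the bounds on $\zeta$ and $\tau$, each with failure probability at most $e^{-M}$.

*Upper curvature.* Let $B=c_2\sqrt n/w$, where $c_2\le1$ is fixed below, and let $\mathbb D=\{\|\Delta\|_F\le1,\ \|\Delta\|_*\le B\}$. We use the matrix deviation inequality of Liaw et al. (2017). For independent isotropic vectors $z_i$ of bounded sub-Gaussian norm, a bounded set $F$ and a standard Gaussian vector $g$, it states that
$$\sup_{v\in F}\Big|\Big(\sum_i\langle z_i,v\rangle^2\Big)^{1/2}-\sqrt n\|v\|\Big|\le c\Big(E\sup_{v\in F}|\langle g,v\rangle|+u\sup_{v\in F}\|v\|\Big)$$
with probability at least $1-2e^{-u^2}$.

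Let $\Sigma$ be the covariance of $\mathcal X_i$. Take $z_i=\Sigma^{-1/2}\mathcal X_i$, $F=\Sigma^{1/2}\mathbb D$ and $u=\sqrt n$. The expectation on the right is at most $B\,E\|\Sigma^{1/2}g\|_{\rm op}\le c\sqrt n$. Thus $n^{-1}\sum_i\langle\mathcal X_i,\Delta\rangle^2\le c$ on $\mathbb D$. Homogeneity and $\psi''\le b$ give, for all $\Theta$ and $\Delta$,
$$\nabla^2\ell(\Theta)[\Delta,\Delta]\le c(\|\Delta\|_F^2+B^{-2}\|\Delta\|_*^2).$$

*Lower curvature.* The relevant $\Theta$ satisfy $\|\Theta\|_F\le2\Lambda$ and $\|\Theta\|_*\le3K\Lambda$. By the bound on fourth moments, there is $T=T(b)$ with $E\min(\langle\mathcal X_i,\Delta\rangle^2,T^2)\ge1/(2b)$ whenever $\|\Delta\|_F=1$. Next choose $S=S(b)$ so that $T^2E|\langle\mathcal X_i,\Theta\rangle|/(S\Lambda)\le1/(8b)$ for all relevant $\Theta$. With $\psi_-=\min_{|v|\le S\Lambda}\psi''(v)$, we have for all real $v,z$
$$\psi''(v)z^2\ge\psi_-\big[\min(z^2,T^2)-T^2\min\{1,|v|/(S\Lambda)\}\big].$$

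Put $z=\langle\mathcal X_i,\Delta\rangle$ and $v=\langle\mathcal X_i,\Theta\rangle$. Both terms in the bracket are Lipschitz, vanish at zero and are bounded by $T^2$. By symmetrization and contraction, the expected uniform deviations of their averages, over $\Delta\in\mathbb D$ and the relevant $\Theta$, sum to at most $c_3(B+K)w/\sqrt n$, where $c_3=c_3(b)$. Choose $c_2$ small, and the constant in the sample size large, so that this is at most $1/(16b)$. By the bounded differences inequality, the deviations sum to at most $1/(8b)$ with probability at least $1-2e^{-n/c}$.

On this event, $\nabla^2\ell(\Theta)[\Delta,\Delta]\ge\alpha:=\psi_-/(4b)$ whenever $\|\Delta\|_F=1$ and $\|\Delta\|_*\le B$. If $\|\Delta\|_F=1$ and $\|\Delta\|_*>B$, then $\alpha-\alpha B^{-2}\|\Delta\|_*^2<0$, and convexity gives the required bound. Summing the failure probabilities completes the proof. $\square$

**Lemma S3** (Grid fit). $\|\mathcal Z-\mathcal C\|_F\lesssim\eta$.

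*Proof.* By Lemma 1, $\mathcal C$ and all $\Theta_j$ lie in $K\operatorname{conv}\mathcal W$, whose diameter in nuclear norm is at most $2K$. Let $d_j=\ell(\Theta_j)-\ell(\mathcal C)$. The choice of $\mathcal V_j$ and convexity give
$$\langle\nabla\ell(\Theta_j),K\mathcal V_j-\Theta_j\rangle\le\langle\nabla\ell(\Theta_j),\mathcal C-\Theta_j\rangle\le-d_j .$$
The upper curvature bound and $\|\cdot\|_F\le\|\cdot\|_*$ then yield
$$d_{j+1}\le\frac j{j+2}d_j+\frac{8(\beta+\delta)K^2}{(j+2)^2}.$$
By induction, $d_s\le8(\beta+\delta)K^2/(s+2)$.

Let $\Delta=(\mathcal Z-\mathcal C)/\max(1,\|\mathcal Z-\mathcal C\|_F)$. By convexity, $\ell(\mathcal C+\Delta)-\ell(\mathcal C)\le8(\beta+\delta)K^2/s$. The lower curvature bound applies between $\mathcal C$ and $\mathcal C+\Delta$, so
$$\ell(\mathcal C+\Delta)-\ell(\mathcal C)\ge-2K\zeta+\tfrac12\|\Delta\|_F^2-2K^2\delta .$$
Hence $\|\Delta\|_F^2\le4K\zeta+4K^2\delta+16(\beta+\delta)K^2/s\lesssim\eta^2$. For large $c_0$ this is less than one, and so $\Delta=\mathcal Z-\mathcal C$. $\square$

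**Lemma S4** (Coordinates). *For $\|x\|\le1$ and $\|z\|=1$:*

1. $\|\Phi'(x)z\|_F\lesssim1$ *and* $\|\Phi''(x)[z,z]\|_F\lesssim1$;
2. $\|\Phi'(x)z\|_*\lesssim\sqrt L$ *and* $\|\Phi''(x)[z,z]\|_*\lesssim L$;
3. $\|Jz\|_F\gtrsim1$.

*Proof.* Extend the polynomial $\Phi$ to complex coordinates. Orthogonality still gives $\|u_l^r+h_l^r\|^2=1+\|h_l^r\|^2$. Thus $\|\Phi\|_F\le3Re^2$ on the complex ball of radius two. Cauchy's estimates for $\xi\mapsto\Phi(x+\xi z)$ on the unit disc prove part 1.

For part 2, expand by the product rule. Every term is a product tensor, and its undifferentiated factors contribute at most $2e^{1/2}$ to its norm. Let $t_r$ be the sum of the norms of the $L+1$ blocks of $z$ that belong to component $r$. The two nuclear norms are at most $2e^{1/2}\sum_rt_r$ and $2e^{1/2}\sum_rt_r^2$, respectively, and $\sum_rt_r^2\le L+1$.

For part 3, write $z=(a,h_1,\dots,h_L)$. If $R=1$, the $L+1$ terms of $Jz$ are orthogonal, which gives the claim. Otherwise,
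$$Jz=\sum_r\big(a_rv_1^r\otimes v_2^r\otimes v_3^r+w_1^r\otimes v_2^r\otimes v_3^r+v_1^r\otimes w_2^r\otimes v_3^r+v_1^r\otimes v_2^r\otimes w_3^r\big),$$
where $w_j^r\perp v_j^r$ and $\|w_j^r\|^2=\lambda_r^2\sum_{l\in I_j}\|h_l^r\|^2$.

Apply the pseudoinverses of $V_2$ and $V_3$ along modes two and three. The $(r,r)$ fiber of the result is $w_1^r$ plus a multiple of $v_1^r$. Therefore $\sum_r\|w_1^r\|^2\le\gamma^{-4}\|Jz\|_F^2$, and likewise for $w_2^r$ and $w_3^r$. Subtracting these terms from $Jz$ gives
$$\gamma^3\|a\|\le\Big\|\sum_ra_rv_1^r\otimes v_2^r\otimes v_3^r\Big\|_F\lesssim\|Jz\|_F .$$
Together these bounds give $\|z\|\lesssim\|Jz\|_F$. $\square$

**Lemma S5** (Splitting). *With the probability stated in Theorem 1, the tensors returned in §S2 are, up to order, the $R$ summands of $\Phi(x^{(0)})$ for some $x^{(0)}$ with $\|x^{(0)}\|\lesssim\eta$.*

*Proof.* We first show that, after relabeling,
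$$\max_r\|\mathcal Z_r-\mathcal C_r\|_F\lesssim\eta.\tag{S1}$$
For $R=1$ this is Lemma S3, so let $R\ge2$.

The unfolding $\mathcal C_{(1)}$ has rank $R$. Optimality of the truncated singular value decomposition gives $\|(I-P_1P_1^\top)\mathcal C_{(1)}\|_F\le2\|\mathcal Z-\mathcal C\|_F$. Also, $\mathcal C_{(1)}=V_1\operatorname{diag}(\lambda_r)F^\top$, where $F$ has columns $v_2^r\otimes v_3^r$ and smallest singular value at least $\gamma^2$. Hence $\|(I-P_1P_1^\top)V_1\|\lesssim\eta$, and the same holds in mode two. For large $c_0$, the matrices $A_j=P_j^\top V_j$ thus have singular values in $[\gamma/2,\sqrt R]$.

Now
$$S(g)=A_1\operatorname{diag}(\lambda_r\langle v_3^r,g\rangle)A_2^\top+\Xi(g),\qquad E\|\Xi(g)\|_F^2\le\|\mathcal Z-\mathcal C\|_F^2 .$$
Put $\xi_r=\langle v_3^r,g'\rangle/\langle v_3^r,g\rangle$. Given $g$, the difference $\xi_r-\xi_{r'}$ for $r\ne r'$ is centered normal, with standard deviation at least $\gamma/|\langle v_3^r,g\rangle|$. By Markov's inequality, the bound on the normal density and a union bound, the following hold together with probability at least $3/4$:

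- $\|\Xi(g)\|$ and $\|\Xi(g')\|$ are at most $10\|\mathcal Z-\mathcal C\|_F$;
- $(100R)^{-1}\le|\langle v_3^r,g\rangle|\le10\sqrt R$ and $|\langle v_3^r,g'\rangle|\le10\sqrt R$ for all $r$;
- $|\xi_r-\xi_{r'}|\ge d:=\gamma/(1000R^{5/2})$ for all $r\ne r'$.

On this event, $\|S(g)^{-1}\|\lesssim1$ and $\|H-H_0\|\lesssim\eta$, where $H_0=A_1\operatorname{diag}(\xi_r)A_1^{-1}$. On the circle of radius $d/3$ around $\xi_r$, the resolvent of $H_0$ has norm $\lesssim1$. For large $c_0$, a Neumann series shows that the resolvent exists on these circles along the whole segment from $H_0$ to $H$, and changes by $\lesssim\eta$. Each circle therefore encloses exactly one eigenvalue of $H$, which is real because $H$ is real. Integrating the resolvent gives
$$\|\Pi_r-A_1Q_rA_1^{-1}\|\lesssim\eta,$$
where $Q_r$ projects onto the $r$th coordinate.

Since $\mathcal C\times_1(P_1A_1Q_rA_1^{-1}P_1^\top)=\mathcal C_r\times_1P_1P_1^\top$, the recorded tuple is within a deterministic distance $\eta'\lesssim\eta$ of $(\mathcal C_r)$. By Hoeffding's inequality, more than half of the $k$ tuples have this property with probability at least $1-e^{-k/8}$. The ball selected in step (c) then has radius at most $2\eta'$ and contains one of these tuples. Its center is within $3\eta'$ of $(\mathcal C_r)$, which proves (S1).

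It remains to analyze step (d). Fix $r$, drop it from the factors, and write $\mathcal Z_r/\lambda_r=\bigotimes_lu_l+\mathcal E$, where $\|\mathcal E\|_F\lesssim\eta$. The unfolding along layer $l$ is $u_lv_l^\top+E_l$, with $v_l=\bigotimes_{j\ne l}u_j$. Its leading singular value $\sigma_l$ is at least $1/2$. With $P_l^\perp=I-u_lu_l^\top$, the eigenvector equation gives
$$\sigma_l^2P_l^\perp\hat u_l=P_l^\perp E_l(v_lu_l^\top+E_l^\top)\hat u_l .$$
Choose signs so that the angle $\theta_l$ between $\hat u_l$ and $u_l$ is at most $\pi/2$. Then $\sin\theta_l\le4(\|P_l^\perp E_lv_l\|+\|\mathcal E\|_F^2)$.

The numbers $\|P_l^\perp E_lv_l\|$ are the norms of the projections of $\mathcal E$ onto $L$ mutually orthogonal subspaces. Consequently,
$$\sum_l\sin^2\theta_l\lesssim\eta^2+L\eta^4\le2\eta^2 .$$
The returned component has coordinates $h_l=\hat u_l/\cos\theta_l-u_l$ and $\lambda_r+a_r=\langle\mathcal Z_r,\widehat{\mathcal U}_r\rangle\prod_l\cos\theta_l$. Thus $\sum_l\|h_l\|^2=\sum_l\tan^2\theta_l\lesssim\eta^2$, and $|a_r|\le\sum_l\sin^2\theta_l+\|\mathcal E\|_F\lesssim\eta$. $\square$

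**Lemma S6** (Local convexity). *There are $\mu\gtrsim1$ and $\nu\lesssim1$ such that $\mu I\preceq\nabla^2f(x)\preceq\nu I$ on $\mathbb B=\{\|x\|\le\rho\}$.*

*Proof.* Let $x\in\mathbb B$, $\Delta=\Phi(x)-\mathcal C$ and $\|z\|=1$. By Lemma S4, $\|\Delta\|_F\lesssim\rho$ and $\|\Delta\|_*\lesssim\rho\sqrt L=\chi^{-c_1}$. For large $c_1$, Condition 1 therefore applies on the segment from $\mathcal C$ to $\Phi(x)$. With $Y_1=\Phi'(x)z$ and $Y_2=\Phi''(x)[z,z]$,
$$\nabla^2f(x)[z,z]=\nabla^2\ell(\Phi(x))[Y_1,Y_1]+\langle\mathcal G,Y_2\rangle+\int_0^1\nabla^2\ell(\mathcal C+u\Delta)[\Delta,Y_2]\,du .$$

Lemma S4 and polarization give $\|Y_1-Jz\|_F\lesssim\rho$, so $1\lesssim\|Y_1\|_F\lesssim1$ for large $c_1$. Also, $\delta\|Y_1\|_*^2\lesssim\delta L\le\omega$. For large $c_0$, the first term is thus both $\gtrsim1$ and $\lesssim1$.

The second term has absolute value at most $\zeta\|Y_2\|_*\lesssim\omega$. For the third, apply the Cauchy–Schwarz inequality to the positive semidefinite form $\nabla^2\ell$. Its absolute value is
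$$\lesssim\{\rho^2(1+\delta L)\}^{1/2}(1+\delta L^2)^{1/2}\lesssim\rho\sqrt L=\chi^{-c_1}.$$
For large $c_1$ and $c_0$, the last two terms together are at most half of the first in absolute value. $\square$

### S3.2. Proof of theorems

**Proof of Theorem 1.** We work on the event of Lemma S5.

*Step 1: a sublevel set inside $\mathbb B$.* By Lemma S4, $\|\nabla f(0)\|\lesssim\zeta\sqrt L\le\eta$. Also, $\|x^{(0)}\|\lesssim\eta$ and $\eta/\rho=\chi^{c_1-c_0/2}$. For large $c_0$, it follows that $x^{(0)}\in\mathbb B$ and
$$\|\nabla f(0)\|\le\mu\rho/8,\qquad f(x^{(0)})-f(0)\le\mu\rho^2/4 .$$
On the boundary of $\mathbb B$, strong convexity gives $f-f(0)\ge3\mu\rho^2/8$. Hence $\{x\in\mathbb B:f(x)\le f(x^{(0)})\}$ lies in the interior of $\mathbb B$. In particular, so does the minimizer $\hat x$ of $f$ on $\mathbb B$.

*Step 2: the iterates remain in this set.* Suppose that the current components have coordinates $x$ in the sublevel set, and that layer $l$ is to be updated. Nonzero scalings of the other filters can be absorbed into layer $l$. The update thus minimizes the convex function
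$$(b^1,\dots,b^R)\mapsto\ell\Big(\sum_r\bigotimes_{j<l}(u_j^r+h_j^r)\otimes b^r\otimes\bigotimes_{j>l}(u_j^r+h_j^r)\Big).$$

For large $c_1$ we have $\rho<\lambda_{\min}$, so $b^r=(\lambda_r+a_r)(u_l^r+h_l^r)$ is a local diffeomorphism in $(a,h_l)$. Minimize $f$ over $(a,h_l)$ within $\mathbb B$, keeping the other coordinates fixed. By Step 1 the minimizer is interior, and by Lemma S6 it is strict. It gives a strict local minimizer of the convex function above, and hence its unique global minimizer. Alternating minimization therefore coincides with exact minimization of $f$ on $\mathbb B$ over the blocks $(a,h_l)$.

*Step 3: contraction.* Let $x_0,x_1,\dots,x_L$ be the successive points of one iteration, and put $d^2=\sum_l\|x_l-x_{l-1}\|^2$. The gradient of $f$ in $(a,h_l)$ vanishes at $x_l$, so
$$f(x_0)-f(x_L)\ge\mu d^2/2 .$$
Each $h_l$ changes only once. Thus the $h$-part of $x_L-x_l$ has norm at most $d$. For $l\ge1$, the gradient in $a$ vanishes at both $x_l$ and $x_L$, and therefore
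$$\mu\|x_L-x_l\|^2\le\langle\nabla f(x_L)-\nabla f(x_l),x_L-x_l\rangle\le\nu\|x_L-x_l\|\,d .$$
It follows that
$$\|\nabla f(x_L)\|^2=\sum_{l=1}^L\|\nabla_{h_l}f(x_L)-\nabla_{h_l}f(x_l)\|^2\le L\nu^4\mu^{-2}d^2 .$$
Strong convexity now gives
$$f(x_L)-f(\hat x)\le\frac{\|\nabla f(x_L)\|^2}{2\mu}\le L(\nu/\mu)^4\{f(x_0)-f(x_L)\}.$$

Each iteration thus multiplies $f-f(\hat x)$ by at most $\{1+(\mu/\nu)^4/L\}^{-1}$. For large $c_0$ this is at most $\kappa^2$, where $\kappa=1-\omega/L$. Initially $f-f(\hat x)\le2\nu\rho^2$. By Lemmas S4 and S6, $\|\widehat{\mathcal C}^{(t)}-\Phi(\hat x)\|_F\lesssim\rho\kappa^t$. For large $c_1$, we conclude that
$$\|\widehat{\mathcal C}^{(t)}-\Phi(\hat x)\|_F\le\lambda_{\min}\kappa^t.\tag{S2}$$

*Step 4: statistical error.* Let $\Delta=\Phi(\hat x)-\mathcal C$. By Lemma S4, $\|\Delta-J\hat x\|_F\lesssim\|\hat x\|^2\lesssim\rho\|J\hat x\|_F$. For large $c_1$, this gives $\|J\hat x\|_F\le2\|\Delta\|_F$ and $\|\hat x\|\lesssim\|\Delta\|_F$. Part 2 of that lemma then shows that both $\|\Delta\|_*^2$ and $\|\Delta-J\hat x\|_*$ are $\lesssim L\|\Delta\|_F^2$.

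Since $\ell(\mathcal C+\Delta)\le\ell(\mathcal C)$, Condition 1 yields
$$\begin{aligned}\tfrac12\|\Delta\|_F^2&\le\tfrac12\delta\|\Delta\|_*^2-\langle\mathcal G,\Delta\rangle\\&\le\tfrac12\delta\|\Delta\|_*^2+\zeta\|\Delta-J\hat x\|_*+\tau\|J\hat x\|_F\\&\le\tfrac14\|\Delta\|_F^2+2\tau\|\Delta\|_F .\end{aligned}$$
The last line uses $(\delta+\zeta)L\le\omega$, with $c_0$ large. Hence $\|\Delta\|_F\le8\tau$. Together with (S2), this proves (5). $\square$

**Proof of Corollary 1.** For small $c$, (3) and the noise bound give $\|\mathcal C\|_F\le\Lambda\le4\|\mathcal C\|_F$. By Lemma S1 we may take $\alpha=\beta=1$, so $\chi\le8$. The Cauchy–Schwarz inequality and (3) give $\zeta\le(2/n)^{1/2}\|\epsilon\|$. Thus (4) holds for small $c$, and Theorem 1 applies.

A tensor $\Delta\in\mathbb T$ with $\|\Delta\|_F=1$ is a sum of $L$ orthogonal product tensors, so $\|\Delta\|_*^2\le L$. Lemma S1 gives $n^{-1}\sum_i\langle\mathcal X_i,\Delta\rangle^2\le2$. Hence $\langle\nabla\ell(\mathcal C),\Delta\rangle$ has sub-Gaussian norm $O(\sigma/\sqrt n)$. A union bound over a $1/2$-net of the unit sphere of $\mathbb T$ bounds $\tau$. $\square$

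**Proof of Theorem 2.** For large $c$, the assumption $n\ge K^2n_0$ permits the use of Lemma S2. On its event, $\chi=(\beta/\alpha)\chi_0$ and
$$L(K^2\delta+K\zeta/\Lambda)\le c'\Big(\frac{Lw^2}{n_0}+\frac{L\sigma w}{\Lambda\sqrt{n_0}}\Big),$$
where $c'$ is the constant of that lemma. For large $c$, the right side is at most $\alpha\chi^{-c_0}$, and $s=n\ge\chi^{c_0}LK^2$. Theorem 1 and the bound on $\tau$ give (6). The failure probability is at most $6e^{-M}+e^{-n/8}\le7/D$, because $\log D\le M$.

If $n\ge n_0^2$ and $K=\min(n,e^L)^{1/4}$, then $K^2n_0\le n$. The bound (7) follows from Lemma 1 and the operation counts in §S2. $\square$

**Proof of Theorem 3.** *Upper bound.* Take the grid of Lemma 1 with $K=n^{1/4}$. For one element $\mathcal V$ of each pair $\pm\mathcal V\in\mathcal W$, query $\operatorname{sign}(y\langle\mathcal X,\mathcal V\rangle)$. Its mean is $(2/\pi)\arcsin(\langle\mathcal C,\mathcal V\rangle/\sqrt2)$, so the answer estimates $\langle\mathcal C,\mathcal V\rangle$ within $3n^{-1/2}$.

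Return any $\Theta\in K\operatorname{conv}\mathcal W$ whose inner products agree with all these estimates within $3n^{-1/2}$. One exists, since $\mathcal C$ qualifies. As $\Theta-\mathcal C\in2K\operatorname{conv}\mathcal W$,
$$\|\Theta-\mathcal C\|_F^2\le2K\max_{\mathcal V\in\mathcal W}|\langle\Theta-\mathcal C,\mathcal V\rangle|\le12n^{-1/4}\le1/4 .$$
Thus $q(n)\le N$, which gives the upper bound.

*Lower bound.* Let $\Gamma$ be the law of a unit product with independent uniform factors. Put $p=\Gamma\{\mathcal V:|\langle\mathcal U,\mathcal V\rangle|>1/(2n)\}$, which is the same for every unit product $\mathcal U$. For a unit vector $u$, a uniform unit vector $v\in\mathbb R^{m_l}$ and an integer $j\ge1$,
$$E\langle u,v\rangle^{2j}=\prod_{i=0}^{j-1}\frac{1+2i}{m_l+2i}\le c_mj^{-(m_l-1)/2}.$$
Take $j=\lceil L/\log n\rceil\le2L/\log n$, so that $(2n)^{2j}\le e^{8L}$. Markov's inequality gives
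$$p\le(2n)^{2j}c_m^Lj^{-M/2}\le(e^8c_m)^L(L/\log n)^{-M/2}.\tag{S3}$$

Suppose that vectors $g_{\mathcal U}$ in a Hilbert space satisfy $|\langle g_{\mathcal U},g_{\mathcal V}\rangle|\le|\langle\mathcal U,\mathcal V\rangle|$. For $\|\phi\|\le1$, let $A=\{\mathcal U:\langle\phi,g_{\mathcal U}\rangle>n^{-1/2}\}$. Then
$$\frac{\Gamma(A)^2}{n}\le\Big\|\int_Ag_{\mathcal U}\,d\Gamma\Big\|^2\le\frac{\Gamma(A)^2}{2n}+\Gamma(A)p .$$
Applying this to both $\phi$ and $-\phi$, we obtain
$$\Gamma\{\mathcal U:|\langle\phi,g_{\mathcal U}\rangle|>n^{-1/2}\}\le4np.\tag{S4}$$

Let $Q$ be the law under which $\mathcal X$ is standard Gaussian and $y\sim N(0,2)$ is independent of it. By Mehler's formula, the model with coefficient $\mathcal U$ has density $1+g_{\mathcal U}$ relative to $Q$, where
$$g_{\mathcal U}=\sum_{i\ge1}2^{-i/2}H_i(y/\sqrt2)H_i(\langle\mathcal X,\mathcal U\rangle)$$
and the $H_i$ are the orthonormal Hermite polynomials. In $L^2(Q)$ we have $\langle g_{\mathcal U},g_{\mathcal V}\rangle=\sum_{i\ge1}(\langle\mathcal U,\mathcal V\rangle/2)^i$, so (S4) applies.

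Consider an algorithm with $q$ queries, and an oracle that answers $E_Q\phi$ whenever this is admissible. Fix the algorithm's randomness. The answers $E_Q\phi$ determine a fixed sequence of queries and a fixed output. By (S4), all these answers are admissible outside a set of coefficients of $\Gamma$-measure at most $4qnp$.

Apply (S4) once more, with $g_{\mathcal U}=\mathcal U$ and $\phi$ the normalized output. The fixed output succeeds on a set of measure at most $4np$. Averaging over the algorithm's randomness gives $1/2\le4(q+1)np$. The lower bound follows from (S3), $n\le e^L$ and $2^L\le D$. $\square$

**Proof of Proposition 1.** Let $\mathcal C=\bigotimes_lu_l$ and $p=(m-1)^{L/3}$. Merge the layers into three consecutive groups of equal length, so that $\bigotimes_lu_l^\perp$ becomes $\mathbb R^p\otimes\mathbb R^p\otimes\mathbb R^p$. With positive probability, a standard Gaussian element of this space has three-way operator norm $O(p^{1/2})$ and Frobenius norm at least $p^{3/2}/2$. Normalizing it gives $\mathcal V\in\bigotimes_lu_l^\perp$ with $\|\mathcal V\|_F=1$ and three-way operator norm at most $c'/p$.

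If the three unfoldings of $\Delta$ have rank at most $d$, then $\Delta$ is a combination of at most $d^3$ orthonormal three-way products. Hence
$$|\langle\mathcal V,\Delta\rangle|\le c'd^{3/2}p^{-1}\|\Delta\|_F.\tag{S5}$$

Put $a=2(m-1)^{L/4}$ and $A\Delta=\Delta+a\langle\mathcal V,\Delta\rangle\mathcal C$. As images, take the $D$ rows of $\sqrt D\,A$, each repeated the same number of times. Then $n^{-1}\sum_i\langle\mathcal X_i,\Delta\rangle^2=\|A\Delta\|_F^2$. Since $a/p=2(m-1)^{-L/12}$, inequality (S5) with $d=2$ gives (3) for a suitable absolute $c$.

For noiseless responses,
$$n^{-1}\sum_iy_i\mathcal X_i=A^\top A\,\mathcal C=\mathcal C+a\mathcal V .$$
In any unfolding, $\mathcal C$ and $\mathcal V$ have orthogonal row spaces and orthogonal column spaces. The unfolding of $\mathcal V$ has rank at most $(m-1)^{L/2}$, so the leading singular value of $a\mathcal V$ is at least two. That of $\mathcal C$ is one. Every spectral starting vector therefore lies in the product of the corresponding spaces $u_l^\perp$.

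Consider an update of layer $l$ in which the fixed part lies in $\bigotimes_{j\ne l}u_j^\perp$. Every candidate $\Theta$ is orthogonal to $\mathcal C$, and its mean squared residual is
$$\|A\Theta-\mathcal C\|_F^2=\|\Theta\|_F^2+(a\langle\mathcal V,\Theta\rangle-1)^2 .$$
A component of the new filter along $u_l$ cannot decrease the first term and does not affect the second. The minimum-norm minimizer thus lies in $u_l^\perp$. By induction, all iterates lie in $\bigotimes_lu_l^\perp$. $\square$

*Remark S1.* A tensor with tensor-train ranks at most $r$ satisfies (S5) with $d=r^2$. For fixed $m\ge3$ and $r$ polynomial in $L$, the same design therefore has a tensor-train restricted isometry constant that is exponentially small in $L$. Yet the rank-one sequential singular value decomposition of $\mathcal C+a\mathcal V$ begins with a vector in $u_1^\perp$, so its output is orthogonal to $\mathcal C$.
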